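# Basis Pursuit for Simultaneously Sparse and Low-Rank Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_1$ minimization as a decoder for nested sketches. These observe a covariance matrix $\Sigma$ with rank $R$ and $K$ nonzero rows through $\Psi\Sigma\Psi^\top$, where $\Psi$ is a restricted isometry. Basis pursuit makes no use of the rank, and its standard guarantee asks for an isometry of order $K^2$. We show that the rank nevertheless determines the order that is needed. For each fixed $R$, the order necessary and sufficient to guarantee recovery is, up to constants, $K$ for $R=1$, $K\log K$ for $R=2$, and $K^{3/2-1/(2R-2)}$ for $R\ge3$. We also determine the worst-case noise amplification. Constraining the estimate to be positive semidefinite lowers the order to $K$ at every rank. As a result, a single semidefinite program recovers every such $N\times N$ matrix from $O(RK\log(eN/K))$ rank-one sketches.

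## I. Introduction

We consider the recovery of an $N\times N$ covariance matrix $\Sigma$, with rank $R$ and $K$ nonzero rows, from rank-one sketches $a_\ell^\top\Sigma a_\ell$. For Gaussian $a_\ell$, the usual convex relaxations need about $\min(K^2,N)$ sketches, up to logarithmic factors, even when $R=1$ [1], [2]. Bahmani and Romberg [3] reduced the number to $O(RK\log(eN/K))$ by drawing the $a_\ell$ from the row space of a restricted isometry $\Psi$, a design also used in phase retrieval [4], [5]. Their decoder solves three programs. The first estimates $\Psi\Sigma\Psi^\top$, and the other two remove the copies of $\Psi$ one at a time. They remark that the last two might be merged. This was later done with a nonconvex thresholding method [6], [7].

The most familiar convex way to merge them is basis pursuit, which minimizes the sum of the absolute values of the entries. It was proposed for $R=1$ in [4]. For general $R$, the known isometry-based guarantee treats $\Sigma$ as a vector with $K^2$ nonzero entries, and so requires $\Psi$ to preserve $O(K^2)$-sparse vectors [8], [9]. The guarantee in [10] is specific to sparse binary matrices.

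We ask whether low rank helps basis pursuit, although the program never refers to it. It does, and we find by how much. The required order is $K^{5/4}$ at rank three, $K^{4/3}$ at rank four, and $K^{3/2}$ when the rank is unrestricted. In each case it equals, up to constants, the largest possible nuclear norm of the *sign pattern* of $\Sigma$. We then show that a semidefinite constraint removes this cost, so that the nested design can be decoded in one step.

### A. Data model

Let $\mathcal C(K,R)$ be the set of positive semidefinite matrices of rank at most $R$ with at most $K$ nonzero rows.

We write $\|X\|_1$ and $\|X\|_\infty$ for entrywise norms, $\|X\|_{1,2}$ for the sum of the Euclidean norms of the rows, and $\|X\|$, $\|X\|_F$, $\|X\|_*$ for the spectral, Frobenius and nuclear norms. We set $\operatorname{sgn}0=1$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

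### B. The sketching vectors

We keep the design of [3]. Thus $a_\ell=\Psi^\top w_\ell$ for $\ell=1,\dots,L$, where $\Psi$ is $M\times N$ and the $w_\ell$ are independent standard Gaussian vectors. With $\mathcal W(B)=[w_\ell^\top Bw_\ell]_{\ell=1}^L$, the data are
$$y=\mathcal W(\Psi\Sigma\Psi^\top)+z,\qquad \|z\|_2\le\varepsilon .$$
We say that $\Psi$ has $\mathrm{RIP}(s,\delta)$, and call $s$ the *order*, if
$$(1-\delta)\|v\|_2^2\le\|\Psi v\|_2^2\le(1+\delta)\|v\|_2^2$$
for every $v$ with at most $s$ nonzero entries. A rescaled Gaussian matrix or random orthogonal projection has this property with probability at least $1-2e^{-c_\delta M}$ once $M\ge C_\delta\, s\log(eN/s)$ [11]. Estimating $\Psi\Sigma\Psi^\top$ takes $L$ proportional to $RM$, so the order governs the number of sketches.

### C. The estimators

Given $B$ with $\|B-\Psi\Sigma\Psi^\top\|_F\le\eta$, basis pursuit solves
$$\min_X\ \|X\|_1\quad\text{subject to}\quad\|\Psi X\Psi^\top-B\|_F\le\eta. \tag{1}$$
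Our second estimator works directly with the sketches:
$$\min_{X\succeq0}\ \|X\|_1+\gamma\|X\|_{1,2}\quad\text{subject to}\quad\|\mathcal W(\Psi X\Psi^\top)-y\|_2\le\varepsilon. \tag{2}$$
For $\gamma=0$ this is $\ell_1$ minimization over the semidefinite cone. For $\gamma>0$ the objective is the sparse-group penalty of [12]. Both programs have $N^2$ variables, so we claim no computational advantage over the factored method of [3].

### D. Noise level

Our bounds hold for arbitrary bounded noise. By Lemma 4 below, when $L\ge CRM$, any $B\succeq0$ with $\|\mathcal W(B)-y\|_2\le\varepsilon$ can be used in (1) with $\eta=C\varepsilon/\sqrt L$. The decoder of [3] has Frobenius error $O(\varepsilon/\sqrt L)$, so an error of $O(\eta)$ is the benchmark.

## II. Analysis

Our main theorem describes basis pursuit in terms of
$$s_R(K)=\begin{cases}K,&R=1,\\ K\log(2K),&R=2,\\ K^{\frac32-\frac1{2(R-1)}},&R\ge3.\end{cases}$$

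**Theorem 1.** *Let $1\le R\le K$ and $0<\delta\le1/4$. There are an absolute constant $C$ and a constant $c>0$ depending only on $\delta$ such that the following hold.*

*(a) Suppose $\Psi$ has $\mathrm{RIP}(s,1/4)$ for an integer $s\ge Cs_R(K)$. For all $\Sigma\in\mathcal C(K,R)$ and all $B$ with $\|B-\Psi\Sigma\Psi^\top\|_F\le\eta$, every solution $\hat\Sigma$ of (1) obeys*
$$\|\hat\Sigma-\Sigma\|_F\le C\Big(1+\frac K{\sqrt s}\Big)\eta .$$

*(b) For some $N$, there are $\Psi$ with $\mathrm{RIP}(c^Rs_R(K),\delta)$ and $\Sigma\in\mathcal C(K,R)$ such that $\Sigma$ does not solve (1) when $B=\Psi\Sigma\Psi^\top$ and $\eta=0$. For $R=K$, the order can be taken to be $cK^{3/2}$.*

*(c) For every integer $s\ge1$, there are $\Psi$ with $\mathrm{RIP}(s,\delta)$, $\Sigma\in\mathcal C(K,1)$, $\eta>0$, and $B$ with $\|B-\Psi\Sigma\Psi^\top\|_F\le\eta$, for which the unique solution of (1) has Frobenius error at least $c(1+K/\sqrt s)\eta$.*

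Parts (a) and (b) match up to constants for each fixed rank. They match up to $K^{o(1)}$ uniformly in $R$, since for $R>\sqrt{\log K}$ we may apply (b) with rank about $\sqrt{\log K}$. Parts (b) and (c) limit what restricted isometry can guarantee. They do not assert failure for a typical Gaussian $\Psi$.

Part (c) also bears on the proof of [4, Theorem 1]. That proof derives an $O(\eta)$ error for (1) at rank one using only feasibility of $\Sigma$ and an isometry of order $2K$. By (c), these hypotheses allow an error of order $\sqrt K\eta$. The splitting into $K\times K$ blocks of decreasing entries used there need not exist. The last part of our next theorem gives a decoder with the intended accuracy.

**Theorem 2.** *If $L\ge CRM$, then with probability at least $1-Ce^{-cM}$ the following hold for every $\Psi$.*

*(a) Let $\varepsilon=\gamma=0$. Program (2) recovers every $\Sigma\in\mathcal C(K,R)$ as its unique solution if and only if every $K$-sparse vector $u$ is the unique minimizer of $\|v\|_1$ subject to $\Psi v=\Psi u$.*

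*(b) Suppose $\Psi$ has $\mathrm{RIP}(16K,1/4)$ and $\gamma=0$. For all $\Sigma\in\mathcal C(K,R)$ and $\|z\|_2\le\varepsilon$, every solution of (2) obeys*
$$\|\hat\Sigma-\Sigma\|_1\le CK\sqrt R\,\varepsilon/\sqrt L .$$

*(c) Suppose $\Psi$ has $\mathrm{RIP}(s,1/4)$ for an integer $s\ge CK$, and $\gamma=\sqrt s$. For all such $\Sigma$ and $z$, every solution of (2) obeys*
$$\|\hat\Sigma-\Sigma\|_F\le C\varepsilon/\sqrt L .$$

In particular, for Gaussian $\Psi$, one program attains both the sketch count and the accuracy of [3].

We prove the positive results here, and Theorem 1(b) and (c) in Section III. By monotonicity we may assume that $\Sigma$ has exactly $K$ nonzero rows. The subscript $0$ refers to these indices and $1$ to the rest. Thus a matrix $P$ with $N$ rows has row blocks $P_0,P_1$, and an $N\times N$ matrix $H$ has blocks $H_{00},H_{01},H_{10},H_{11}$. We write $H_{\rm out}$ for $H$ with the block $H_{00}$ set to zero.

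We use four lemmas, whose proofs close the section. The first is a matrix version of the iterative certificate construction of Candès and Tao [13].

**Lemma 1.** *Let $\Psi$ have $\mathrm{RIP}(s,1/4)$ for an integer $s\ge4K$. For every matrix $Z$ with $K$ rows there is $\Gamma\in\mathbb R^{M\times K}$ with $\|\Gamma\|\le2$ such that $P=\Psi^\top\Gamma$ has $P_0=I$ and every row of $P_1Z$ has norm at most $\|Z\|_F/\sqrt s$.*

Taking $Z$ to be a vector $v$ and setting $\mu(v)=\Gamma v$ gives
$$\|\mu(v)\|_2\le2\|v\|_2,\qquad(\Psi^\top\mu(v))_0=v,\qquad\|(\Psi^\top\mu(v))_1\|_\infty\le\|v\|_2/\sqrt s. \tag{3}$$
The map $\mu$ is not linear, so we cannot simply apply it on both sides of a matrix. The next lemma combines it with the linear map $\Gamma$.

**Lemma 2.** *Let $\Psi$ be as in Lemma 1. Let $S=GV^\top$ be a symmetric $K\times K$ sign matrix, let $v_j$ be the columns of $V$, and put*
$$\nu=\|G\|_F\|V\|_F,\qquad\omega=\max_i\sum_j|G_{ij}|\,\|v_j\|_2 .$$
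*There is a symmetric $\Lambda$ with $\|\Lambda\|_F\le8\sqrt K\omega+4K$ such that $Y=\Psi^\top\Lambda\Psi$ satisfies*
$$Y_{00}=S,\qquad\|Y_{01}\|_\infty\le\omega/\sqrt s,\qquad\|Y_{11}\|_\infty\le5\nu/s .$$

The rank enters through the third lemma. The rows of a low-rank sign pattern are half-spaces, and our proof uses the chaining by which Matoušek [14] bounded their discrepancy. The connection between discrepancy and factorization norms is developed in [15].

**Lemma 3.** *For every $\Sigma\in\mathcal C(K,R)$ there is a symmetric sign matrix $S$ with $\langle S,\Sigma_{00}\rangle=\|\Sigma\|_1$ that has a factorization with $\omega\le10\sqrt K$ and $\nu\le Cs_R(K)$.*

The last lemma is a real version of [16, Theorem 4].

**Lemma 4.** *If $L\ge CRM$, then with probability at least $1-Ce^{-cM}$, every $\Delta=B'-B''$ with $B',B''\succeq0$ and $\operatorname{rank}B''\le R$ satisfies*
$$\|\Delta\|_F+\|\Delta\|_*/\sqrt R\le C\|\mathcal W(\Delta)\|_2/\sqrt L .$$

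**Proof of Theorem 1(a).** Apply Lemma 2 to the matrix $S$ of Lemma 3. For $s\ge Cs_R(K)$ we get $\|Y_{\rm out}\|_\infty\le1/2$ and $\|\Lambda\|_F\le84K$. The error $H=\hat\Sigma-\Sigma$ has $\|\Psi H\Psi^\top\|_F\le2\eta$, and optimality gives
$$0\ge\|\hat\Sigma\|_1-\|\Sigma\|_1\ge\langle S,H_{00}\rangle+\|H_{\rm out}\|_1\ge\langle\Lambda,\Psi H\Psi^\top\rangle+\tfrac12\|H_{\rm out}\|_1 .$$
Hence $\|H_{\rm out}\|_1\le336K\eta$.

Sort the entries of $H_{\rm out}$ by decreasing magnitude into groups of $k=\lfloor s/2\rfloor$. Let $H'$ consist of $H_{00}$ and the first group. The Frobenius norms of the other groups sum to some $\tau\le\|H_{\rm out}\|_1/\sqrt k$.

Any $X$ with at most $s$ nonzero rows and at most $s$ nonzero columns satisfies $\frac34\|X\|_F\le\|\Psi X\Psi^\top\|_F\le\frac54\|X\|_F$. This applies to $H'$ and to each group, so $\frac34\|H'\|_F\le2\eta+\frac54\tau$. The claim follows from $\|H\|_F\le\|H'\|_F+\tau$. ∎

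**Proof of Theorem 2.** Work on the event of Lemma 4. For a solution $\hat\Sigma$, put $H=\hat\Sigma-\Sigma$. Then
$$\|\Psi H\Psi^\top\|_F\le C\varepsilon/\sqrt L,\qquad\zeta:=\|\Psi H\Psi^\top\|_*\le C\sqrt R\,\varepsilon/\sqrt L. \tag{4}$$
Write $\Sigma=UU^\top$ and $\hat\Sigma=\hat U\hat U^\top$, where both factors have $M+N$ columns. Note that $U_1=0$. By polar decomposition, after rotating $\hat U$ on the right, we have $\Psi U=(\Psi\Sigma\Psi^\top)^{1/2}O$ and $\Psi\hat U=(\Psi\hat\Sigma\Psi^\top)^{1/2}O$ for a single matrix $O$ with orthonormal rows.

The Powers–Størmer inequality [17] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. Therefore $D=\hat U-U$ satisfies
$$\|\Psi D\|_F^2\le\zeta. \tag{5}$$

*(a)* Here $\Psi\hat U=\Psi U$. The columns of $U\hat U^\top$ are $K$-sparse and have the same images under $\Psi$ as those of $\hat U\hat U^\top$. The same relation holds between $UU^\top$ and $\hat UU^\top$. If sparse vectors are uniquely recovered, then
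$$\|\hat U\hat U^\top\|_1\ge\|U\hat U^\top\|_1=\|\hat UU^\top\|_1\ge\|UU^\top\|_1 .$$
Optimality forces equality throughout. Uniqueness then gives $\hat U\hat U^\top=U\hat U^\top$ and $\hat UU^\top=UU^\top$, so $\hat\Sigma=\Sigma$.

Conversely, suppose $u$ is $K$-sparse, $v\ne u$, $\Psi v=\Psi u$ and $\|v\|_1\le\|u\|_1$. If $v=-u$, replace $v$ by $0$. Then $vv^\top\neq uu^\top$ is feasible for the target $uu^\top$ and has no larger objective.

*(b)* Write $H=A+F$ with $A=DD^\top$ and $F=UD^\top+DU^\top$. Then $F_{11}=0$ and $A_{11}=H_{11}$.

We first bound $A$. Let $d_j^\top$ be row $j$ of $D$. Let $\mu_j$ be the vector given by (3) for the signs of the $j$th column of $A$ on block $0$, so that $\|\mu_j\|_2\le2\sqrt K$. Fix $b\in\{0,1\}$ and let $j,k$ range over block $b$. By (3) and (5),
$$\begin{aligned}\|A_{0b}\|_1-\tfrac14\|A_{1b}\|_1&\le\sum_j\mu_j^\top\Psi Dd_j\le\sqrt\zeta\,\Big(\sum_{j,k}\langle\mu_j,\mu_k\rangle A_{jk}\Big)^{1/2}\\&\le2\sqrt{K\zeta\|A_{bb}\|_1}\le\tfrac14\|A_{bb}\|_1+4K\zeta .\end{aligned}$$
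The two choices of $b$ give
$$\|A_{01}\|_1\le\tfrac12\|H_{11}\|_1+4K\zeta,\qquad\|A_{00}\|_1\le\tfrac13\|A_{01}\|_1+6K\zeta .$$

For $F$, apply Lemma 2 with $S=V=\operatorname{sgn}F_{00}$ and $G=I$, so that $\omega=\sqrt K$. The block $Y_{11}$ plays no role because $F_{11}=0$. Since $\|\Psi F\Psi^\top\|_F\le2\zeta$ by (5),
$$\|F_{00}\|_1\le\tfrac12\|F_{01}\|_1+24K\zeta .$$

Using $\|F_{01}\|_1\le\|H_{01}\|_1+\|A_{01}\|_1$, we obtain
$$\|H_{00}\|_1\le\tfrac12\|H_{01}\|_1+\tfrac5{12}\|H_{11}\|_1+34K\zeta\le\tfrac12\|H_{\rm out}\|_1+34K\zeta .$$
Optimality gives $\|H_{\rm out}\|_1\le\|H_{00}\|_1$. Hence $\|H\|_1\le136K\zeta$, and (4) applies.

*(c)* Sorting rows, or entries, into groups of $s$ as before shows that every matrix $Z$ and vector $v$ satisfy
$$\|Z\|_F\le2\|\Psi Z\|_F+\frac{3\|Z\|_{1,2}}{\sqrt s},\qquad\|\Psi v\|_2\le2\|v\|_2+\frac{2\|v\|_1}{\sqrt s}.$$
Apply the first inequality to $H$ and then to $H\Psi^\top=(\Psi H)^\top$. Apply the second to each row of $H$. With $\Phi(H)=\|H\|_1/s+\|H\|_{1,2}/\sqrt s$, the result is
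$$\|H\|_F\le4\|\Psi H\Psi^\top\|_F+15\,\Phi(H).$$
The objective of (2) is $s\Phi$. Optimality and the triangle inequality on the support of $\Sigma$ give $\Phi(H)\le2(K/s+\sqrt{K/s})\|H\|_F$. For $s\ge CK$ this makes $15\,\Phi(H)\le\frac12\|H\|_F$, and (4) completes the proof. ∎

We now prove the lemmas.

**Proof of Lemma 1.** Let $k=\lfloor s/2\rfloor-K\ge s/8$, and let $A^{(0)}$ be the $N\times K$ matrix with row blocks $I$ and $0$. Define recursively
$$(I-\Psi^\top\Psi)A^{(t)}=A^{(t+1)}+W^{(t)}.$$
Here $A^{(t+1)}$ keeps the rows in block $0$ and the $k$ other rows on which $(I-\Psi^\top\Psi)A^{(t)}Z$ has largest norm, or all rows if fewer are available. The matrix $W^{(t)}$ holds the remaining rows.

Each $A^{(t)}$ has at most $s/2$ nonzero rows. Principal submatrices of $I-\Psi^\top\Psi$ of size at most $s$ have norm at most $1/4$, so $\|A^{(t)}\|\le4^{-t}$. Every row of $W^{(t)}Z$ therefore has norm at most
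$$\|A^{(t+1)}Z\|_F/\sqrt k\le4^{-t-1}\|Z\|_F/\sqrt k .$$
Set $\Gamma=\sum_t\Psi A^{(t)}$. Then $\|\Gamma\|\le\frac43\sqrt{5/4}\le2$, and telescoping gives $P=A^{(0)}-\sum_tW^{(t)}$. Thus $P_0=I$, and the rows of $P_1Z$ have norm at most $\|Z\|_F/(3\sqrt k)\le\|Z\|_F/\sqrt s$. ∎

**Proof of Lemma 2.** Rescale so that $\|G\|_F=\|V\|_F=\sqrt\nu$, which leaves $\omega$ unchanged. Take $\Gamma$ and $P$ from Lemma 1 with $Z=[G,V]$. Let $Q$ have columns $\mu(v_j)$, and put $\hat V=\Psi^\top Q$. Define
$$\Lambda=\Gamma GQ^\top+QG^\top\Gamma^\top-\Gamma S\Gamma^\top .$$
The $K$ columns of $QG^\top$ have norm at most $2\omega$, which gives the bound on $\|\Lambda\|_F$. Moreover,
$$Y=(PG)\hat V^\top+\hat V(PG)^\top-(PG)(PV)^\top .$$
We have $P_0=I$, $\hat V_0=V$ and $VG^\top=GV^\top$. The last two terms therefore cancel on the rows of block $0$, leaving $Y_{00}=S$ and $Y_{01}=G\hat V_1^\top$. By (3), $\|Y_{01}\|_\infty\le\omega/\sqrt s$.

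Finally, the rows of $\hat V_1$ have norm at most $\sqrt{\nu/s}$, and those of $P_1G$ and $P_1V$ have norm at most $\sqrt{2\nu/s}$. Hence $\|Y_{11}\|_\infty\le(2\sqrt2+2)\nu/s$. ∎

**Proof of Lemma 3.** Put $d=R-1$. The block $\Sigma_{00}$ is the Gram matrix of nonzero vectors $u_i\in\mathbb R^{d+1}$. After a rotation, $u_i=t_i(x_i,1)$ with $t_i\ne0$. Take
$$S_{ij}=\operatorname{sgn}(t_i)\operatorname{sgn}(t_j)\operatorname{sgn}(\langle x_i,x_j\rangle+1).$$
The first two factors can be absorbed into the rows of $G$ and $V$, so we drop them. If $d=0$, take $G=V=\mathbf 1$. Assume now that $d\ge1$.

The rows of $S$ have VC dimension at most $d$. Indeed, for any $d+1$ columns, choose $\alpha\ne0$ with $\sum_j\alpha_jx_j=0$ and $\sum_j\alpha_j\ge0$. Then $\sum_j\alpha_j(\langle x_i,x_j\rangle+1)\ge0$ for all $i$. So on these columns no row is negative exactly where $\alpha_j>0$.

Haussler's theorem [18] states that such a family contains at most $e(d+1)(2e/\theta)^d\le(30/\theta)^d$ members at pairwise Hamming distance greater than $\theta K$. For $0\le k\le\lfloor\log_2K\rfloor+1$, let $\mathcal F_k$ be a maximal set of rows at pairwise distance greater than $2^{-k}K$. Then
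$$|\mathcal F_k|\le\min\{K,(30\cdot2^k)^d\}.$$
The first set has one member, and the last contains every distinct row.

Assign to each $f\in\mathcal F_k$ a nearest member of $\mathcal F_{k-1}$ as its parent. The parent at level $0$ is the zero vector. Let the columns of $V^{(k)}$ be the differences between the members of $\mathcal F_k$ and their parents. Each has squared norm at most $8\cdot2^{-k}K$. Following parents from each row gives
$$S=\sum_kG^{(k)}V^{(k)\top},$$
where $G^{(k)}$ is a $0/1$ matrix with a single $1$ in each row.

Rescale each nonzero pair to have equal Frobenius norms, and concatenate the pairs. This gives
$$\omega\le\sum_k\sqrt{8\cdot2^{-k}K}\le10\sqrt K,\qquad\nu=\sum_k\|G^{(k)}\|_F\|V^{(k)}\|_F\le\sqrt8\,K\sum_k\sqrt{2^{-k}|\mathcal F_k|}.$$
With $t=30\cdot2^k$, the $k$th term of the last sum is at most $\sqrt{30}\min\{(K/t)^{1/2},t^{(d-1)/2}\}$. For $d=1$ there are $O(\log 2K)$ bounded terms. For $d\ge2$ these bounds decay geometrically, by a factor of at least $\sqrt2$, on both sides of $t=K^{1/d}$. They then sum to $O(K^{1/2-1/(2d)})$. ∎

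**Proof of Lemma 4.** Let
$$\beta(\Delta)=\frac1L\sum_{\ell\le L/2}\big|w_{2\ell-1}^\top\Delta w_{2\ell-1}-w_{2\ell}^\top\Delta w_{2\ell}\big| .$$
By [19, Section III], if $L\ge CrM$, then with probability at least $1-Ce^{-cL}$ we have $c\|\Delta\|_F\le\beta(\Delta)\le C\|\Delta\|_F$ for all symmetric $\Delta$ of rank at most $r$. Standard Gaussian singular value bounds also give $\|L^{-1}\sum_\ell w_\ell w_\ell^\top-I\|\le C/\sqrt r$ with probability at least $1-2e^{-M/2}$.

Put $\xi=\|\mathcal W(\Delta)\|_2/\sqrt L\ge\beta(\Delta)$. The first fact, applied to eigenvalues sorted into groups of $r$, bounds $\|\Delta\|_F$. The second bounds the trace. For every symmetric $\Delta$ we get
$$\|\Delta\|_F+|\operatorname{tr}\Delta|\le C\xi+C\|\Delta\|_*/\sqrt r .$$
Our $\Delta$ has at most $R$ negative eigenvalues, so $\|\Delta\|_*\le\operatorname{tr}\Delta+2\sqrt R\|\Delta\|_F$. Taking $r$ to be a large constant multiple of $R$ proves the claim. ∎

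## III. Examples

Theorem 1(b) follows from the next two lemmas. The first turns the nuclear norm of any sign pattern into an obstruction.

**Lemma 5.** *Suppose $\Sigma_{00}$ has no zero entries, and let $S=\operatorname{sgn}\Sigma_{00}$. For $0<\delta\le1/4$ there are $N$ and $\Psi$ with $\mathrm{RIP}(c_\delta\|S\|_*,\delta)$ such that $\Sigma$ does not solve (1) with exact data.*

**Lemma 6.** *For $1\le R\le K$, some $\Sigma\in\mathcal C(K,R)$ has a $K\times K$ block $\Sigma_{00}$ with no zero entries and $\|\operatorname{sgn}\Sigma_{00}\|_*\ge c^Rs_R(K)$. For $R=K$ the bound can be replaced by $cK^{3/2}$.*

**Proof of Lemma 5.** It suffices to find $H$ with
$$\Psi H\Psi^\top=0,\qquad\langle S,H_{00}\rangle+\|H_{\rm out}\|_1<0, \tag{6}$$
since then $\|\Sigma+tH\|_1<\|\Sigma\|_1$ for small $t>0$. Put $\lambda=\delta/8$.

If $\lambda^2\|S\|_*\le8K$, take $N=K$ and let $h$ be the first column of $S$. Then $\Psi=I-hh^\top/K$ has $\mathrm{RIP}(\delta K,\delta)$, and $H=-he_1^\top-e_1h^\top$ satisfies (6).

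Otherwise, choose an integer $m$ such that $n=K+2m$ obeys
$$\tfrac12\lambda^2\|S\|_*\le n<\lambda^2\|S\|_* .$$
Then $m\ge3n/8$. Split a uniformly random $n\times n$ orthogonal matrix as $[W,W',W'']$, with $K$, $m$ and $m$ columns, and put $\alpha=\sqrt{n/m}$. By [11] we can fix a realization for which $\alpha W'^\top$ and $\alpha W''^\top$ both have $\mathrm{RIP}(c_\delta n,\delta/4)$. Let $O$ be a symmetric orthogonal matrix with $\langle S,O\rangle=\|S\|_*$, and set
$$\Psi=\begin{pmatrix}I_K&\lambda W^\top&\lambda OW^\top\\0&\alpha W'^\top&0\\0&0&\alpha W''^\top\end{pmatrix},\qquad H=\begin{pmatrix}-2\lambda^2O&0&0\\0&0&I_n\\0&I_n&0\end{pmatrix}.$$
The block diagonal part of $\Psi$ has $\mathrm{RIP}(c_\delta n,\delta/4)$, and the remainder has norm $\sqrt2\lambda\le\delta/5$. So $\Psi$ has $\mathrm{RIP}(c_\delta n,\delta)$.

By orthogonality, the second block column of $\Psi$ times the transpose of the third equals $\lambda^2O\oplus0$. Hence $\Psi H\Psi^\top=0$. Finally,
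$$\langle S,H_{00}\rangle+\|H_{\rm out}\|_1=-2\lambda^2\|S\|_*+2n<0 .\qquad∎$$

The same failure occurs for every larger $N$ with $M=O_\delta(s\log(eN/s))$, where $s$ is the order above. It suffices to start from a smaller $\delta$ and multiply $\Psi\oplus I$ on the left by a normalized Gaussian matrix [11]. Since $\Psi H\Psi^\top=0$, no number of sketches distinguishes $\Sigma$ from the symmetric matrix $\Sigma+tH$.

**Proof of Lemma 6.** The all-ones block has nuclear norm $K$. This settles $R=1$, and more generally $K<37R$ for the first claim.

For the other cases we construct a matrix of rank at most $R$, with no zero entries and at most $K$ rows and columns in total, whose sign pattern $F$ has large nuclear norm. Stack its two factors, together with arbitrary further rows, into a $K\times R$ matrix $U$. After a small perturbation, $UU^\top$ has no zero entries and its sign pattern contains $F$. That pattern has nuclear norm at least $\|F\|_*$.

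For $R=K\ge2$, use a Hadamard matrix whose order is a power of two in $(K/4,K/2]$. Its nuclear norm is at least $(K/4)^{3/2}$.

For $R=2$, use the entries $i-j+\frac12$ with $1\le i,j\le K/2$. By Hilbert's inequality, the matrix with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Therefore
$$\|F\|_*\ge\frac1\pi\sum_{i\ne j}\frac1{|i-j|}\ge cK\log(2K).$$

Now let $R=d+1\ge3$, and put $q=\lfloor(K/(37d))^{1/d}\rfloor$ and $p=12dq$. Index the rows by $(x,i)$ and the columns by $(a,j)$, where
$$x,a\in\{0,\dots,q-1\}^{d-1},\qquad-1\le i<2p,\qquad0\le j<p .$$
There are at most $37dq^d\le K$ indices in total. The matrix with entries
$$i-j+1-\frac1{2q}-\frac{\langle a,x\rangle}q$$
has rank at most $d+1$ and no zero entries. An entry is positive exactly when $i-j\ge h(a,x)$, where $h(a,x)=\lfloor\langle a,x\rangle/q\rfloor\in[0,p)$.

Take half the difference of rows $(x,i)$ and $(x,i-1)$ of $F$, and then add the rows whose values of $i$ agree modulo $p$. These operations have norms at most $1$ and $\sqrt2$. They produce the indicator matrix of the relation $i-j\equiv h(a,x)\pmod p$.

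Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. The discrete Fourier transform in $i$ and $j$ makes this indicator matrix block diagonal, so
$$\sqrt2\,\|F\|_*\ge\sum_{\theta\in\{0,1/p,\dots,(p-1)/p\}}\big\|[e(\theta h(a,x))]_{x,a}\big\|_* . \tag{7}$$
At least $q$ of these values of $\theta$ lie in $[1/12,1/6]$. For each of them, test the block against $J=[e(\theta\langle a,x\rangle/q)]_{x,a}$. The phases differ by at most $\pi/3$, so the real part of the inner product is at least $\frac12q^{2(d-1)}$.

The large sieve inequality [20] states that if the points $\alpha_r$ are $\rho$-separated modulo $1$, then the matrix $[e(\alpha_rk)]_{r,\,0\le k<q}$ has squared norm at most $q+1/\rho$. The matrix $J$ is the $(d-1)$-fold Kronecker power of such a matrix with $\rho=\theta/q$. Thus $\|J\|\le(13q)^{(d-1)/2}$. Substituting in (7) and using $q\ge\frac12(K/(37d))^{1/d}$ gives
$$\|F\|_*\ge\frac{q^{(3d-1)/2}}{2\sqrt2\cdot13^{(d-1)/2}}\ge c^RK^{\frac32-\frac1{2d}} .\qquad∎$$

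Our last example shows that the noise factor in Theorem 1(a) is attained at rank one.

**Proof of Theorem 1(c).** Let $n=\lceil s/\delta\rceil$, $N=K+n$ and $\eta=1$. Let $\Sigma$ be the all-ones block on the first $K$ coordinates, and put $E=\Sigma/K$.

If $n>K^2$, take $\Psi=I$ and $B=\Sigma$. The solution is $\Sigma-E$ and its error is $1$. This suffices because $K/\sqrt s\le\sqrt{2/\delta}$.

If $n\le K^2$, put $\sigma=\sqrt n/K$, and let $h$ be the unit vector with equal positive entries on the last $n$ coordinates. The invertible matrix $\Psi=I-(1-\sigma)hh^\top$ has $\mathrm{RIP}(s,\delta)$, since $\langle h,v\rangle^2\le\delta\|v\|_2^2$ for $s$-sparse $v$.

Let $E'=(e_1h^\top+he_1^\top)/\sqrt2$. The matrices $E$ and $E'$ are orthonormal, with $\Psi E\Psi^\top=E$ and $\Psi E'\Psi^\top=\sigma E'$. Define
$$B=\Sigma+E',\qquad\hat\Sigma=\Sigma-\frac{E}{\sqrt3}+\frac{1-\sqrt{2/3}}{\sigma}E',\qquad\Lambda=K(E+\sqrt2E').$$
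Then $\hat\Sigma$ has nonnegative entries, $\Psi^\top\Lambda\Psi$ is the indicator of its support, and $B-\Psi\hat\Sigma\Psi^\top=\Lambda/\|\Lambda\|_F$. So $\hat\Sigma$ is feasible, and every feasible $X$ satisfies
$$\|X\|_1\ge\langle\Lambda,\Psi X\Psi^\top\rangle\ge\langle\Lambda,B\rangle-\|\Lambda\|_F=\|\hat\Sigma\|_1 .$$
Equality forces $\Psi X\Psi^\top=\Psi\hat\Sigma\Psi^\top$, so $\hat\Sigma$ is the unique solution. Its error is at least $K/(6\sqrt n)\ge c(1+K/\sqrt s)$. ∎
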